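\documentclass{llncs}
\usepackage[british]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand\LK{\ensuremath{\mathsf{LK}_1}}
\newcommand\DI{\ensuremath{\mathsf{LK}^{?}_1}}
\newcommand\SDI{\ensuremath{\mathsf{LK}^{?\rangle}_1}}
\newcommand\Ax[1]{\textsf{#1}}
\newcommand\compat{\mathrel{\epsilon}}
\newcommand\lit{_{\mathsf{lit}}}
\newcommand\up{^{\uparrow}}
\newcommand\down{_{\downarrow}}
\newcommand\produces[2]{{\models^{d}#1\to #2}}
\newcommand\refines[3]{{#1\to{}\models\!\rangle^{d}\,#2\to #3}}
\newcommand\seq[4]{{#1\to{}\vdash^{#2}#3\to #4}}
\newcommand\der[4]{{#1\to{}\vdash_{#2}#3\to #4}}

\begin{document}

\title{Sequential constraint propagation modulo theories:
  soundness and completeness in one induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Rouhling, Farooque, Graham-Lengrand, Mahboubi and Notin designed a
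  sequent calculus that passes abstract constraints on meta-variables
  from one branch to the next. From nine axioms they proved it sound
  with respect to a ground calculus. They also proved it complete for
  every order of the branches, when constraints are either never pruned
  or pruned when unsatisfiable. Their proof uses an intermediate
  calculus, an order-theoretic interface and four inductions. We prove
  the same theorem, from the same axioms, as one equivalence
  established by one induction on height. The key step uses soundness
  at a smaller height to replace an arbitrary existential witness by
  one to which the axioms apply. The meet of two constraints is needed
  only at the leaves.
\end{abstract}

\section{Introduction}

Since Stickel's theory resolution~\cite{Stickel}, many proof-search
methods have divided their work between a generic engine and a reasoner
for a background theory. When witnesses for quantifiers are postponed
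by means of meta-variables, this reasoner must report under which
condition a branch closes. The condition is a substitution in free
variable tableaux~\cite{Beckert} and an arithmetic formula in Rümmer's
calculus~\cite{Ruemmer}.

Rouhling et al.~\cite{RFGMN} cover both cases with an abstract notion
of constraint. In their calculus \SDI, the constraint output by one
branch is the input of the next. Their main theorem~\cite[Sect.~6]{RFGMN}
relates \SDI\ to a ground calculus \LK, under nine axioms. It states
that \SDI\ is sound, and that it is complete for every prescribed order
of the branches if the predicate used to prune constraints is trivial
or is satisfiability. The proof goes through a third calculus \DI,
whose branches are independent. Two inductions relate \LK\ to \DI. Two
more relate \DI\ to \SDI, by semilattice computations under a
hypothesis called \emph{decency}. A last lemma derives decency from the
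axioms.

This paper gives a direct proof, with neither the third calculus nor
decency. Under the same hypotheses, we show:
\begin{quote}
  an instantiation satisfies some output constraint if and only if it
  satisfies the input constraint and makes the sequent provable in \LK.
\end{quote}
This equivalence composes from one branch to the next, in either order.
The only obstacle is the existential rule, because the axioms do not
say that the input constraint accepts the witness found in a given
ground proof. We overcome it with a trial run on another input. The
output of that run designates a witness that the real input does
accept, and soundness shows that this witness is as good as the
original one.

Sect.~\ref{sec:ground} to~\ref{sec:system} recall the setting
of~\cite{RFGMN}, and make explicit the conventions on which its proofs
rely, notably that contexts are multisets and that witnesses are in
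scope. Sect.~\ref{sec:relating} contains the whole proof, which relies
on no earlier result. Sect.~\ref{sec:related} discusses related works.

\section{Ground calculus}\label{sec:ground}

We consider first-order formulae in negation-normal form. Their free
variables are \emph{eigenvariables} $\mathsf x$ or
\emph{meta-variables} $X$, and an expression without meta-variables is
\emph{ground}. A \emph{context} $\Gamma$ is a finite multiset of
formulae, read disjunctively, and $\Gamma\lit$ is the set of literals
that belong to it.

\begin{definition}[Domains]
  The \emph{initial domain} $d_0$ declares some eigenvariables and no
  meta-variable. Any domain $d$ can be extended to $d;\mathsf x$ or
  $d;X$ with a \emph{fresh} variable, that is, one not declared in $d$.
  Fresh variables are always available. An expression is \emph{of
  domain} $d$ if $d$ declares its free variables. We write $T_d$ for
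  the set of ground terms of domain $d$.
\end{definition}

The theory is represented by an arbitrary predicate $\models$ on finite
sets of ground literals, to be thought of as validity of their
disjunction. System \LK\ (Fig.~\ref{fig:ground}) derives ground
contexts.

\begin{figure}[ht]
\[
\boxed{\begin{array}{c}
  \dfrac{}{\vdash\Gamma}\ (\models\Gamma\lit)
  \qquad
  \dfrac{\vdash\Gamma,A_0\qquad\vdash\Gamma,A_1}
        {\vdash\Gamma,A_0\wedge A_1}
  \qquad
  \dfrac{\vdash\Gamma,A,B}{\vdash\Gamma,A\vee B}
  \\[14pt]
  \dfrac{\vdash\Gamma,A[x:=t],\exists xA}{\vdash\Gamma,\exists xA}
  \qquad
  \dfrac{\vdash\Gamma,A[x:=\mathsf x]}{\vdash\Gamma,\forall xA}
  \ (\mathsf x\text{ fresh})
\end{array}}
\]
\caption{System \LK}\label{fig:ground}
\end{figure}

Each sequent is read over a domain $d$, of which only the
eigenvariables matter. The witness $t$ is taken in $T_d$, and the
premiss of the $\forall$-rule is read over $d;\mathsf x$.\footnote{In~\cite{RFGMN},
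  \LK\ is first displayed with sets and with no mention of scope. The
  completeness proof there matches formula occurrences one to one and
  takes $t\in T_d$, as we do. Appendix~\ref{app:conv} compares the two
  readings.}

\section{Constraint Structures}\label{sec:constraints}

\begin{definition}[Lift constraint structure]
  A \emph{lift constraint structure} gives, for each domain $d$, a set
  $\Psi_d$ of \emph{constraints}, with $\Psi_{d;\mathsf x}=\Psi_d$. For
  each extension $d;X$ it gives a \emph{projection}
  $\tau\mapsto\tau\down$ from $\Psi_{d;X}$ to $\Psi_d$ and a
  \emph{lift} $\sigma\mapsto\sigma\up$ from $\Psi_d$ to $\Psi_{d;X}$.
\end{definition}

\begin{definition}[Instantiations and compatibility]
  The sets $\Sigma_d$ of \emph{instantiations} are
  \[
    \Sigma_{d_0}=\{\emptyset\},\qquad
    \Sigma_{d;\mathsf x}=\Sigma_d,\qquad
    \Sigma_{d;X}=\{(\rho,X\mapsto t)\mid\rho\in\Sigma_d,\ t\in T_d\}.
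  \]
  They act on expressions by substitution. When $X$ is clear, we
  abbreviate $(\rho,X\mapsto t)$ to $\rho_t$.

  A \emph{compatibility relation} is a family of relations
  $\rho\compat\sigma$ between $\Sigma_d$ and $\Psi_d$, the same for
  $d;\mathsf x$ as for $d$. A constraint is \emph{satisfiable} if some
  instantiation is compatible with it. We write
  $\sigma\leqslant\sigma'$ if $\rho\compat\sigma$ implies
  $\rho\compat\sigma'$ for all $\rho$, and $\sigma\simeq\sigma'$ if
  both $\sigma\leqslant\sigma'$ and $\sigma'\leqslant\sigma$.
\end{definition}

We fix a lift constraint structure and a compatibility relation.

\section{A sequential system for proof search}\label{sec:system}

\subsection{Rules and Sequentialisations}

The background reasoner is modelled by a \emph{constraint-refining
predicate} $\refines{\sigma}{\mathcal A}{\sigma'}$. It relates an input
$\sigma\in\Psi_d$ and a finite set $\mathcal A$ of literals of domain
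$d$ to any number of outputs $\sigma'\in\Psi_d$. System \SDI\
(Fig.~\ref{fig:sdi}) extends this relation from sets of literals to
contexts.

\begin{figure}[ht]
\[
\boxed{\begin{array}{c}
  \dfrac{}{\seq{\sigma}{d}{\Gamma}{\sigma'}}
  \ (\refines{\sigma}{\Gamma\lit}{\sigma'})
  \qquad
  \dfrac{\seq{\sigma}{d}{\Gamma,A,B}{\sigma'}}
        {\seq{\sigma}{d}{\Gamma,A\vee B}{\sigma'}}
  \\[14pt]
  \dfrac{\seq{\sigma}{d}{\Gamma,A_i}{\sigma''}\qquad
         \seq{\sigma''}{d}{\Gamma,A_{1-i}}{\sigma'}}
        {\seq{\sigma}{d}{\Gamma,A_0\wedge A_1}{\sigma'}}
  \ (i\in\{0,1\})
  \\[14pt]
  \dfrac{\seq{\sigma\up}{d;X}{\Gamma,A[x:=X],\exists xA}{\tau}}
        {\seq{\sigma}{d}{\Gamma,\exists xA}{\tau\down}}
  \qquad
  \dfrac{\seq{\sigma}{d;\mathsf x}{\Gamma,A[x:=\mathsf x]}{\sigma'}}
        {\seq{\sigma}{d}{\Gamma,\forall xA}{\sigma'}}
\end{array}}
\]
\caption{System \SDI, where $X$ and $\mathsf x$ are fresh}\label{fig:sdi}
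\end{figure}

\begin{definition}[Sequentialisation]
  A \emph{sequentialisation} $r$ is a complete infinite binary tree
  with labels in $\{0,1\}$. A derivation reduced to a leaf
  \emph{follows} every $r$. One that ends with a one-premiss rule
  follows $r$ if the derivation of the premiss does. One that ends with
  the $\wedge$-rule follows $r$ if $i$ labels the root of $r$, and the
  derivations of the first and second premisses follow the left and
  right subtrees of $r$, respectively.
\end{definition}

Every derivation follows some sequentialisation: read off its indices
$i$ and choose the remaining labels arbitrarily.

\subsection{Axiomatisation}

The axioms of~\cite{RFGMN} are listed in Fig.~\ref{fig:axioms}. They
involve four more pieces of data, none of which occurs in the rules:
\begin{itemize}
\item a binary operator $\wedge$ on each $\Psi_d$, the \emph{meet};
\item a \emph{witness builder}, giving a function
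  $f_\tau:\Sigma_d\to T_d$ for each $\tau\in\Psi_{d;X}$;
\item a \emph{constraint-producing predicate}
  $\produces{\mathcal A}{\theta}$, with $\theta\in\Psi_d$, which has no
  input constraint;
\item a predicate $P$ on constraints, which says which ones survive
  pruning.
\end{itemize}

\begin{figure}[ht]
\[
\boxed{\begin{array}{l@{\quad}l}
  \Ax{Proj} & \rho_t\compat\tau\ \Rightarrow\ \rho\compat\tau\down\\[3pt]
  \Ax{Wit}  & \rho\compat\tau\down\ \Rightarrow\
              \rho_{f_\tau(\rho)}\compat\tau\\[3pt]
  \Ax{Lift} & \rho_{f_\tau(\rho)}\compat\sigma\up\ \Leftrightarrow\
              \rho\compat\sigma\\[3pt]
  \Ax{Meet} & \rho\compat\sigma\wedge\theta\ \Leftrightarrow\
              \rho\compat\sigma\text{ and }\rho\compat\theta\\[3pt]
  \Ax{PG}   & {\models\rho(\mathcal A)}\ \Leftrightarrow\
              \exists\theta\,(\produces{\mathcal A}{\theta}
              \text{ and }\rho\compat\theta)\\[3pt]
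  \Ax{R2P}  & \refines{\sigma}{\mathcal A}{\sigma'}\ \Rightarrow\
              \exists\theta\,(\produces{\mathcal A}{\theta},\
              P(\sigma\wedge\theta)\text{ and }
              \sigma'\simeq\sigma\wedge\theta)\\[3pt]
  \Ax{P2R}  & \produces{\mathcal A}{\theta}\text{ and }
              P(\sigma\wedge\theta)\ \Rightarrow\
              \exists\sigma'\,(\refines{\sigma}{\mathcal A}{\sigma'}
              \text{ and }\sigma'\simeq\sigma\wedge\theta)\\[3pt]
  \Ax{P1}   & P(\tau)\ \Leftrightarrow\ P(\tau\down)\\[3pt]
  \Ax{P2}   & P(\sigma)\text{ and }\sigma\leqslant\sigma'\
              \Rightarrow\ P(\sigma')
\end{array}}
\]
\caption{The axioms, for all $d$, $\sigma,\sigma',\theta\in\Psi_d$,
  $\tau\in\Psi_{d;X}$, $\rho\in\Sigma_d$, $t\in T_d$ and finite sets
  $\mathcal A$ of literals of domain $d$}\label{fig:axioms}
\end{figure}

Axiom \Ax{Lift} speaks only of witnesses of the form $f_\tau(\rho)$.
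For another term $t$, $\rho\compat\sigma$ need not imply
$\rho_t\compat\sigma\up$, even if $t$ is a correct witness. A direct
proof therefore cannot just keep the witnesses of a ground derivation.

\begin{example}
  Take two constants $a,b$ and one predicate $p$, with the theory
  $\forall x\,p(x)$. Thus $\models\mathcal A$ holds when $\mathcal A$
  contains a positive literal. Let a constraint be a set $S$ of
  declared meta-variables, with $\rho\compat S$ when $\rho$ maps all of
  $S$ to $a$. Let the meet be union, and put
  $S\down=S\setminus\{X\}$, $S\up=S\cup\{X\}$ and $f_S(\rho)=a$. If
  $\mathcal A$ contains a positive literal, the producing predicate
  returns the empty set and the refining predicate returns its input;
  otherwise they return nothing. With $P$ always true, all the axioms
  hold. Yet $b$ is a witness for $\exists x\,p(x)$, and $X\mapsto b$ is
  compatible with no lifted constraint.
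\end{example}

\section{Relating \SDI\ to \LK\ directly}\label{sec:relating}

Throughout this section we assume the axioms of Fig.~\ref{fig:axioms}.

\subsection{Leaves}

\begin{lemma}[Leaves]\label{lem:leaves}
  Let $\rho\in\Sigma_d$.
  \begin{enumerate}
  \item[(a)] If $P$ holds of all satisfiable constraints, then for all
    $\sigma$ and $\mathcal A$ of domain $d$,
    \[
      \rho\compat\sigma\text{ and }{\models\rho(\mathcal A)}
      \quad\Longleftrightarrow\quad
      \exists\sigma'\,(\refines{\sigma}{\mathcal A}{\sigma'}
      \text{ and }\rho\compat\sigma').
    \]
    The implication $\Leftarrow$ needs no such assumption on $P$.
  \item[(b)] If $\models\mathcal B$ holds for some finite set
    $\mathcal B$ of ground literals, of any domain, then $\rho$ is
    compatible with some constraint.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) By \Ax{PG} and \Ax{Meet}, the left-hand side says that
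  $\rho\compat\sigma\wedge\theta$ for some $\theta$ with
  $\produces{\mathcal A}{\theta}$. This follows from the right-hand
  side by \Ax{R2P}. It implies the right-hand side by \Ax{P2R}, since
  $\sigma\wedge\theta$ is then satisfiable.

  (b) Add to $d$ the eigenvariables of $\mathcal B$ that it lacks. This
  leaves $\Sigma_d$, $\Psi_d$ and compatibility unchanged. Now apply
  \Ax{PG} to $\mathcal B=\rho(\mathcal B)$.\qed
\end{proof}

\subsection{Soundness and Completeness}

We extend Lemma~\ref{lem:leaves}(a) from leaves to derivations. Leaves
have height $1$. We write $\vdash_n\Gamma$ when $\vdash\Gamma$ has an
\LK\ derivation of height at most $n$. We write
$\der{\sigma}{n,r}{\Gamma}{\sigma'}$ when
$\seq{\sigma}{d}{\Gamma}{\sigma'}$ has an \SDI\ derivation of height at
most $n$ that follows $r$. In both notations the domain is left
implicit.

\begin{theorem}[Outputs and ground proofs]\label{th:equiv}
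  Assume the axioms of Fig.~\ref{fig:axioms}, and that $P$ holds of all
  satisfiable constraints. For all $n$, $r$ and $d$, all contexts
  $\Gamma$ of domain $d$, all $\sigma\in\Psi_d$ and all
  $\rho\in\Sigma_d$,
  \[
    \rho\compat\sigma\text{ and }{\vdash_n\rho(\Gamma)}
    \quad\Longleftrightarrow\quad
    \exists\sigma'\,(\der{\sigma}{n,r}{\Gamma}{\sigma'}
    \text{ and }\rho\compat\sigma').
  \]
  The implication $\Leftarrow$ follows from the axioms alone.
\end{theorem}

\begin{proof}
  By induction on $n$, for all values of the other parameters. For
  $n=0$ both sides are false. Assume the equivalence for $n$, and call
  it IH. Instantiation preserves the shape of formulae, so $\Gamma$ and
  $\rho(\Gamma)$ offer the same choices of last rule and principal
  formula. It suffices to prove the equivalence for $n+1$ separately
  for each such choice.
  \begin{description}
  \item[Theory.] This is Lemma~\ref{lem:leaves}(a), since
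    $\rho(\Gamma)\lit=\rho(\Gamma\lit)$.

  \item[$\exists$-intro.] Let $\Gamma=\Gamma',\exists xA$, and let
    $\Delta=\Gamma',A[x:=X],\exists xA$, of domain $d;X$. The premiss
    of the ground rule with witness $t$ is exactly
    $\vdash\rho_t(\Delta)$.

    ($\Leftarrow$) We have $\der{\sigma\up}{n,r}{\Delta}{\tau}$ with
    $\rho\compat\tau\down$. Put $u=f_\tau(\rho)$, so that
    $\rho_u\compat\tau$ by \Ax{Wit}. By IH, $\rho_u\compat\sigma\up$
    and $\vdash_n\rho_u(\Delta)$. Hence $\rho\compat\sigma$ by
    \Ax{Lift}, and $\vdash_{n+1}\rho(\Gamma)$.

    ($\Rightarrow$) We have $\rho\compat\sigma$ and
    $\vdash_n\rho_t(\Delta)$ for some $t\in T_d$. We first change the
    witness. The ground derivation has a leaf, so
    Lemma~\ref{lem:leaves}(b) gives some $\tau_0\in\Psi_{d;X}$ with
    $\rho_t\compat\tau_0$. By IH with input $\tau_0$, there is $\tau$
    such that
    \[
      \der{\tau_0}{n,r}{\Delta}{\tau}
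      \quad\text{and}\quad\rho_t\compat\tau.
    \]
    Put $u=f_\tau(\rho)$. Then $\rho_u\compat\tau$ by \Ax{Proj} and
    \Ax{Wit}. So IH, read from right to left for this same derivation,
    gives $\vdash_n\rho_u(\Delta)$.

    For the witness $u$, Axiom \Ax{Lift} applies and gives
    $\rho_u\compat\sigma\up$. By IH with input $\sigma\up$, there is
    $\tau'$ such that
    \[
      \der{\sigma\up}{n,r}{\Delta}{\tau'}
      \quad\text{and}\quad\rho_u\compat\tau'.
    \]
    The $\exists$-rule then outputs $\tau'_{\downarrow}$, and
    $\rho\compat\tau'_{\downarrow}$ by \Ax{Proj}.

  \item[$\wedge$-intro.] Let $\Gamma=\Gamma',A_0\wedge A_1$ and
    $\Delta_j=\Gamma',A_j$. Let $r$ have root label $i$, left subtree
    $r'$ and right subtree $r''$. Applying IH to $\Delta_i$ and then to
    $\Delta_{1-i}$, with commas read as ``and'', we get
    \begin{align*}
      &\rho\compat\sigma,\quad{\vdash_n\rho(\Delta_i)},\quad
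       {\vdash_n\rho(\Delta_{1-i})}\\
      \Leftrightarrow\ &\exists\sigma''\,
       (\der{\sigma}{n,r'}{\Delta_i}{\sigma''},\quad
        \rho\compat\sigma'',\quad{\vdash_n\rho(\Delta_{1-i})})\\
      \Leftrightarrow\ &\exists\sigma''\,\exists\sigma'\,
       (\der{\sigma}{n,r'}{\Delta_i}{\sigma''},\quad
        \der{\sigma''}{n,r''}{\Delta_{1-i}}{\sigma'},\quad
        \rho\compat\sigma').
    \end{align*}
    The first and last lines are the two sides to be compared.

  \item[$\vee$-intro, $\forall$-intro.] These rules change neither
    constraint, and $\rho$ maps the premiss context in \SDI\ to the
    premiss context in \LK. So the claim is IH for the premiss. For
    $\forall$, use the same fresh $\mathsf x$ on both sides and apply
    IH in domain $d;\mathsf x$.
  \end{description}
  In each case, $\Leftarrow$ uses only $\Leftarrow$ of IH or of
  Lemma~\ref{lem:leaves}(a). It therefore holds without the assumption
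  on $P$.\qed
\end{proof}

The main theorem of~\cite{RFGMN} is obtained for $d=d_0$.

\begin{theorem}[Soundness and completeness on the initial domain]\label{th:main}
  Assume the axioms of Fig.~\ref{fig:axioms}, and let $\Gamma$ be a
  context of domain $d_0$.
  \begin{enumerate}
  \item If \SDI\ derives $\seq{\sigma}{d_0}{\Gamma}{\sigma'}$ and
    $\emptyset\compat\sigma'$, then \LK\ derives $\vdash\Gamma$. When
    $P$ is satisfiability, the hypothesis $\emptyset\compat\sigma'$ can
    be dropped.
  \item Let $P$ be always true or be satisfiability, and suppose that
    \LK\ derives $\vdash\Gamma$. For every $\sigma\in\Psi_{d_0}$ with
    $\emptyset\compat\sigma$ and every sequentialisation $r$, there is
    $\sigma'\in\Psi_{d_0}$ with $\emptyset\compat\sigma'$ such that
    $\seq{\sigma}{d_0}{\Gamma}{\sigma'}$ has an \SDI\ derivation that
    follows $r$.
  \end{enumerate}
\end{theorem}

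\begin{proof}
  Theorem~\ref{th:equiv} with $\rho=\emptyset$ gives everything except
  the second sentence of~1. For that sentence, note that the output
  $\sigma'$ of any derivation comes from the output of its rightmost
  leaf by zero or more projections. The output of a leaf satisfies $P$
  by \Ax{R2P} and \Ax{P2}, so $P(\sigma')$ holds by \Ax{P1}. If $P$ is
  satisfiability, this means $\emptyset\compat\sigma'$, because
  $\Sigma_{d_0}=\{\emptyset\}$.\qed
\end{proof}

\begin{remark}[Dispensing with the meet]
  The induction uses only \Ax{Proj}, \Ax{Wit}, \Ax{Lift}, the
  equivalence in Lemma~\ref{lem:leaves}(a) and property~(b). None of
  these mentions the meet, the producing predicate or $P$. The
  equivalence of Theorem~\ref{th:equiv} thus holds for any reasoner
  with these five properties, even if those three pieces of data are
  not supplied.
\end{remark}

\begin{remark}[The intermediate calculus]
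  System \DI\ has no inputs. A leaf outputs any $\theta$ with
  $\produces{\Gamma\lit}{\theta}$, the $\wedge$-rule outputs the meet
  of its premisses' outputs, and the other rules are those of
  Fig.~\ref{fig:sdi} with inputs erased. The same case analysis shows
  that $\vdash_n\rho(\Gamma)$ holds exactly when $\rho$ is compatible
  with the output of a \DI\ derivation of $\Gamma$ of height at most
  $n$. The leaf case is \Ax{PG} and the $\wedge$ case is \Ax{Meet}. For
  $\exists$, Axioms \Ax{Proj} and \Ax{Wit} say that
  $\rho\compat\tau\down$ exactly when $\rho_t\compat\tau$ for some $t$.
  This is the argument of~\cite[Sect.~4]{RFGMN}, and
  Theorem~\ref{th:main} no longer depends on it. The comparison of \DI\
  with \SDI\ under decency~\cite[Sect.~5]{RFGMN} is neither used nor
  reproved here.
\end{remark}

\section{Related Works and Further Work}\label{sec:related}

The calculi, the axioms and the statement of Theorem~\ref{th:main} are
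due to Rouhling et al.~\cite{RFGMN}, whose proof is the only earlier
one we know. Using the witness $f_\tau(\rho)$ to pass under a lift is
also their idea: it appears in their proof of decency. In their
completeness argument, $\tau$ is computed beforehand by a derivation in
\DI, and each output of \SDI\ is then identified as a meet. What we add
is that \SDI\ can compute a suitable $\tau$ itself, from a trial input,
and that the soundness half of the induction hypothesis validates the
new witness at no cost in height. Outputs of derivations then never
have to be identified: it is enough to follow one instantiation.

Following a ground solution through a non-ground derivation is the
classical lifting method of resolution~\cite{Robinson} and of free
variable tableaux~\cite{Fitting}. It is also standard in constraint
logic programming~\cite{JaffarMaher}. Giese~\cite{Giese} describes
subtableaux by their sets of closing instantiations, a view close to
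Theorem~\ref{th:equiv}. In those settings a fresh variable is
unconstrained, so no change of witness is called for.

Apt and Vermeulen~\cite{AptVermeulen} evaluate first-order formulae
over a constraint store, treating conjunction as sequential composition
and existential quantification by dropping a variable. They prove
soundness with the help of a separate lemma, which says that evaluation
preserves what the store already entails. Here that role is played by
the conjunct $\rho\compat\sigma$ in Theorem~\ref{th:equiv}.

Combining background reasoners is a question raised in~\cite{RFGMN}
that we have not addressed. Our proof suggests looking for combinations
that preserve \Ax{Proj}, \Ax{Wit}, \Ax{Lift} and the two properties of
Lemma~\ref{lem:leaves}.

\appendix

\section{Conventions for the Ground Calculus}\label{app:conv}

This appendix is not used in Sect.~\ref{sec:relating}. It explains why
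the conventions of Sect.~\ref{sec:ground} lose nothing. Call
\emph{liberal} the reading of Fig.~\ref{fig:ground} in which contexts
are sets, the comma is union, $t$ is any ground term, and $\mathsf x$
only has to be absent from the conclusion. Forgetting multiplicities
and domains turns our derivations into liberal ones, so soundness holds
for that reading too.

For an arbitrary predicate $\models$, completeness fails under the
liberal reading. Suppose $T_{d_0}\neq\emptyset$, and let $\models$ hold
only of $\{p(\mathsf y)\}$, where $d_0$ does not declare $\mathsf y$.
Take all subsets of $\Sigma_d$ as constraints, with membership,
intersection, image, inverse image and a choice of witnesses. Let a
leaf produce $\{\rho\mid{\models\rho(\mathcal A)}\}$ and refine its
input by intersection with that set, and let $P$ be always true. The
axioms hold, and $\exists x\,p(x)$ has a liberal derivation. It has
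none over $d_0$, so by Theorem~\ref{th:main} it has no \SDI\ derivation
with a satisfiable output.

When $\models$ is validity in a theory and $T_{d_0}\neq\emptyset$, the
two readings agree, by a standard argument in the style of Hintikka
sets (see~\cite{Fitting}).

\begin{proposition}
  Suppose that $T_{d_0}\neq\emptyset$, and that $\models$ is preserved
  by adding literals and by substituting ground terms for
  eigenvariables. A context of domain $d_0$ whose underlying set has a
  liberal derivation is derivable in \LK\ over $d_0$.
\end{proposition}

\begin{proof}
  Define inductively the formulae \emph{covered} by a ground context
  $\Delta$ of domain $d$. It covers its members. It also covers,
  \emph{through components}, $A\vee B$ if it covers both $A$ and $B$,
  $A\wedge B$ if it covers one of them, and $\forall xA$ if it covers
  $A[x:=t]$ for some $t\in T_d$. Each premiss of a rule covers the
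  members of the conclusion, and hence everything that the conclusion
  covers.

  We show, by induction on a liberal derivation of $\vdash\Gamma$, that
  if a substitution $s$ maps all eigenvariables into $T_d$ and $\Delta$
  covers every formula of $s(\Gamma)$, then $\vdash\Delta$ is derivable
  over $d$.

  At a leaf, $s(\Gamma\lit)\subseteq\Delta\lit$, so
  $\models\Delta\lit$. Otherwise let $C$ be the principal formula. If
  $C$ is existential, with witness $t$, then $s(C)\in\Delta$. Apply the
  $\exists$-rule with witness $s(t)$, and then the induction
  hypothesis.

  For the other rules, suppose first that $s(C)$ is covered through
  components. Then $\Delta$ covers the image of a premiss, and the
  induction hypothesis applies. (For $\forall$, first redefine
  $s(\mathsf x)$ as the covering term $t$.) If not, then
  $s(C)\in\Delta$. Apply its rule to $\Delta$: each resulting premiss
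  falls under the case just treated.

  To conclude, let $s$ fix the eigenvariables of $d_0$ and send all
  others to one term of $T_{d_0}$.\qed
\end{proof}

\end{document}
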